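# An Admission Law for Multicast Streaming with Loss Pattern Requirements over Independently Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A video decoder can conceal lost packets only if they fall in benign patterns. We ask how many users a multicast stream can carry when each user specifies the loss patterns it accepts in every window of $W$ packets, and each stream gets one of $N$ resource blocks per sub-frame. Any requirement is allowed, provided that fewer losses never hurt. We assume that fading is independent across users and resource blocks, that decoding probabilities are bounded away from zero, and that $W=N^{o(1)}$ as $N\to\infty$. We show that every user has a price, given by a Perron eigenvalue, and that prices add up against a budget of $\ln N$. Suppose the most expensive group costs $(a+o(1))\ln N$ with $a>0$, and the channels are memoryless. If $a<1$, the best online policy avoids all violations for $\exp(N^{1-a+o(1)})$ sub-frames, whatever the group sizes. If $a>1$, even an offline policy fails within $O(W)$ sub-frames. The optimal exponent is attained by one bipartite matching per sub-frame. With at most $N/2$ streams, the same policy keeps its guarantee under arbitrary time correlation. It then also remains optimal in the exponent, if groups have size $N^{o(1)}$ and conditional loss probabilities are bounded away from zero.

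## I. Introduction

In evolved Multimedia Broadcast Multicast Services (eMBMS), all User Equipments (UEs) that watch a stream receive it on the same Physical Resource Block (PRB). If every UE has to decode every packet, the weakest UE limits the whole group. Zuhra, Chaporkar and Karandikar [1] proposed to loosen this limit by using the loss tolerance of video. Their Maximum Weight (MW) policy meets every strictly feasible vector of long run loss fractions.

They also point out that a loss fraction does not determine video quality, because concentrated losses do more harm than scattered ones. Their MW-priority policy is designed to reduce bursts, but its effect on bursts is studied only by simulation. This leaves a basic question. Which loss *patterns* can be guaranteed to a multicast group, to how many UEs, and for how long?

The difficulty is that a single decision changes the loss history of every UE in the group. The joint state space is exponential in the group size. Average drift is also not enough, since one sub-frame in which too many UEs need service causes a visible error.

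In this work, we answer the question for independently fading UEs and a large number $N$ of independently fading PRBs. Let $\alpha_k$ be the exponential rate at which independent, uncontrolled losses fail the requirement of UE $k$. To first order, a group $G$ can be served without any violation for $T$ sub-frames exactly when

$$\sum_{k\in G}\alpha_k+\ln\ln T<\ln N. \tag{1}$$

Theorem 1 gives the precise statement and its assumptions. UEs with different channels and unrelated requirements interact only through the sum in (1).

### A. Related Literature

Window requirements were introduced for real time streams as $(m,k)$-firm deadlines [2] and weakly hard constraints [3]. In [4], a time since last service counter is added to MW scheduling to obtain regular service. In [5], energy is minimized in a multiple access system under statistical limits on successive drops. These papers do not treat a transmission that is shared by a group. Multicast throughput under fading is studied in [6], [7], without requirements on loss patterns. The additive form of (1) recalls effective bandwidths [8]. Here, however, the shared resource is the logarithm of the number of choices.

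The closest mathematical work is on parallel constrained coding. Halevy and Roth [9] and Tal, Etzion and Roth [10] write many tracks at once, all obeying the same constraint. They approach its Shannon capacity by keeping the number of tracks in each state fixed. For one fixed requirement common to all UEs, and loss probability $1/2$, this construction already gives an invariant set like that of our Theorem 3. It needs many identical tracks per state. We allow every UE to be different, and our bound depends on neither the number of UEs nor the number of states.

Three of our ingredients are borrowed. The chain attached to a UE is the weighted form of the Shannon–Parry chain [11]. The principle that $N$ samples can imitate a distribution at relative entropy about $\ln N$ is familiar from random coding and importance sampling [12]. Our potential is a pessimistic estimator in the sense of [13]. The new step is to keep the cost near its mean in *every* sub-frame, indefinitely, for chains that may mix very slowly.

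### B. Contributions

All positive results assume independence across UEs and PRBs. Our contributions are as follows.

- We prove the admission law (1), including the exact exponent of the time to the first violation. It holds for windows of length $N^{o(1)}$ and decoding probabilities bounded away from zero. On memoryless channels, it covers groups of any size and as many streams as PRBs, and offline policies have the same admission threshold.
- We give a deterministic online policy that attains the law. It needs the UEs' loss probabilities, but no knowledge of time correlation. With at most $N/2$ streams, its guarantee holds under any time correlation, even for channels that never change.
- We show that channel memory cannot improve the exponent when groups have size $N^{o(1)}$ and conditional loss probabilities are bounded away from zero.
- We show that the square root correction in our bound has the best possible order, and that the law fails for windows of length $N^{\Omega(1)}$.
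- We give systems in which MW-priority fails within $O(\ln N)$ sub-frames while the new policy lasts for $\exp(N^{1-o(1)})$.

Sections II and III contain the model and the problem. Section IV constructs the prices and states the law. Sections V and VI give the policy and its implementation. Section VII contains examples and comparisons, and Section VIII concludes. Proofs are collected in the appendix.

## II. System Model

We use the allocation model of [1]. There are $M$ UEs, divided into disjoint groups $G_1,\dots,G_L$, and $N\ge L$ PRBs. Let $K=\max_i|G_i|$. In every sub-frame, each group has one new packet, which is sent in that sub-frame or not at all. Each group receives at most one PRB, and no PRB is shared.

Let $X_{kj}[t]=1$ if UE $k$ cannot decode its stream on PRB $j$ in sub-frame $t$, and $X_{kj}[t]=0$ otherwise. The loss $\ell_k[t]$ equals $X_{kj}[t]$ if the group of $k$ receives PRB $j$. It equals $1$ if the group receives no PRB.

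We assume that the $MN$ processes $(X_{kj}[t])_{t\ge1}$ are mutually independent and that

$$\Pr(X_{kj}[t]=1)=q_k\in(0,1)\qquad\text{for all } j,t.$$

The number $q_k$ accounts for path loss, shadowing and the rate of the stream. Put $p_k=1-q_k$ and $\Lambda=1+\max_k\ln(1/p_k)$.

Dependence over time is arbitrary unless stated otherwise. The channels are *memoryless* if they are also independent over time. They are *$\delta$-random* if, almost surely,

$$\Pr\big(X_{kj}[t]=1\mid X_{kj}[1],\dots,X_{kj}[t-1]\big)\ge\delta .$$

For example, Gilbert–Elliott channels whose transition probabilities are all at least $\delta$ are $\delta$-random.

For a group $G$, we call $(X_{kj}[t])_{k\in G}$ the *vector* of PRB $j$ in sub-frame $t$. Its law is a product measure on $\{0,1\}^G$, which we denote by $P$.

An *online* policy decides from the channel up to the current sub-frame and from private randomness. It may know the law of the channel. An *offline* policy also sees the future. We write $\mathrm{KL}(r\|q)$ for the relative entropy between Bernoulli laws, and $C$ for absolute constants.

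## III. Problem Definition

Fix a window length $W\ge2$ and put $w=W-1$.

**Definition 1** (*Loss pattern requirement*). The requirement of UE $k$ is a nonempty set $\mathcal F_k\subseteq\{0,1\}^W$ that is closed under changing ones to zeros. A finite binary word is *acceptable* for $k$ if, after it is padded with zeros on both sides, all its windows of length $W$ lie in $\mathcal F_k$.

Examples are a limit on consecutive losses, a limit on the losses in a window, and a bound on any increasing distortion measure of a window. Requirements with shorter windows, and intersections of requirements, are included.

**Definition 2** (*Lifetime*). An allocation is *violation free* for $T$ sub-frames if $\ell_k[1]\cdots\ell_k[T]$ is acceptable for every $k$. The lifetime $T^\star$ of the system is the supremum of the integers $T\ge0$ for which some online policy is violation free for $T$ sub-frames with probability at least $1/2$.

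**Definition 3** (*Price*). Let $z_k(m)$ be the probability that $m$ independent Bernoulli$(q_k)$ bits form an acceptable word for $k$. The price of UE $k$ is

$$\alpha_k=-\lim_{m\to\infty}\frac1m\ln z_k(m).$$

The price of a group is $\alpha(G)=\sum_{k\in G}\alpha_k$, and $\alpha^\star=\max_i\alpha(G_i)$.

Our goal is to determine $T^\star$ and to find a policy that attains it.

## IV. Prices and the Admission Law

### A. Construction

A *state* of UE $k$ is an acceptable word $s$ of length $w$. The all zero state is written $\mathbf 0$. A bit $x$ is *allowed* in state $s$ if $sx$ is acceptable. The next state $s\circ x$ then consists of the last $w$ bits of $sx$.

Define a matrix $A_k$ on the states by $A_k(s,s\circ0)=p_k$, and $A_k(s,s\circ1)=q_k$ if $1$ is allowed in $s$. All other entries are zero. The state $\mathbf 0$ has a self loop, reaches every state, and is reached from every state. Hence $A_k$ is primitive. Let $\rho_k$ be its Perron eigenvalue and $h_k$ its positive right eigenvector, with $h_k(\mathbf 0)=1$.

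The *Perron chain* of UE $k$ has transition probabilities

$$\Pi_k(s,s')=\frac{A_k(s,s')\,h_k(s')}{\rho_k\,h_k(s)}.$$

It makes only allowed moves. Let $r_k(s)$ be its loss probability in state $s$. We call $\mathrm{KL}(r_k(s)\|q_k)$ the *cost* of a step from $s$.

**Lemma 1.** *The price exists and equals $-\ln\rho_k$. Moreover:*

*(a) $e^{-\alpha_km}\le z_k(m)\le e^{-\alpha_k(m-w)}$ for all $m$.*

*(b) $r_k(s)\le q_k$ for all $s$.*

*(c) From state $\mathbf 0$, the first $m$ steps of the Perron chain have expected total cost at most $m\alpha_k$.*

*(d) From any state, each step after the first $3w$ has expected cost at most $e^{2w\alpha_k}\alpha_k$.*

*Proof:* See Appendix A.

### B. Lifetime of the eMBMS System

The following is our main result.

**Theorem 1.** *Consider a sequence of systems with $N\to\infty$, $\Lambda=O(1)$, $W=N^{o(1)}$ and $\alpha^\star/\ln N\to a\in(0,\infty)$. Suppose that either*

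*(i) the channels are memoryless, with any $L\le N$ and any group sizes; or*

*(ii) the channels are $\delta$-random for a fixed $\delta>0$, with $L\le N/2$ and $K=N^{o(1)}$.*

*Then*

$$\frac{\ln\ln(T^\star+e)}{\ln N}\longrightarrow\max\{1-a,\,0\}.$$

*If $a<1$, the policy $\Gamma_\Phi$ of Section VI is violation free for $\exp(N^{1-a-o(1)})$ sub-frames with probability tending to one. This holds in case (i). It also holds for any time dependence and any group sizes if $L\le N/2$.*

*If $a>1$ in case (i), then with probability tending to one every offline policy has a violation within $O(W)$ sub-frames.*

*Proof:* See Appendix E.

The upper bounds come from the following finite estimates.

**Theorem 2.** *Suppose some group has price $\alpha\ge2$, and let $\nu=\lceil W\alpha\rceil$.*

*(a) On memoryless channels, an allocation that is violation free for $T$ sub-frames exists with probability at most $N^Te^{-\alpha(T-W)}$.*

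*(b) On memoryless channels, $T^\star\le2\nu\exp(6\nu Ne^{-\alpha})$.*

*(c) On $\delta$-random channels,*

$$T^\star\le\exp\Big(C\nu^3K\,(1+Ne^{-\alpha})\ln^2(2N)\ln(e/\delta)\Big).$$

*Proof:* See Appendix B.

## V. Proposed Resource Allocation Algorithm

It is natural to try to make every UE follow its Perron chain. In equilibrium, the total cost per sub-frame is then $\alpha(G)$. But the chains can drift into a joint state whose cost exceeds $\ln N$, and by then no suitable PRB may exist. We prevent this in two steps. We first modify the chains so that they forget their past quickly. We then exclude states from which expensive sub-frames are likely in the near future.

In this section we fix one group $G$ and a number $\alpha\ge\max\{1,\alpha(G)\}$. Set

$$n=\lceil4W^2\alpha^2\Lambda\rceil,\qquad \tau=2n,\qquad \gamma=1+\frac1\tau,\qquad \eta=\frac1{2e(\tau+1)},$$

$$\varepsilon=\min\Big\{1,\sqrt{\tfrac{\Lambda\ln n}{\alpha}}\Big\},\qquad\theta=\frac\varepsilon\Lambda,\qquad b=e^{2\varepsilon}(\alpha+2)+\frac{e^\varepsilon\ln n+\ln(1/\eta)}{\theta}.$$

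### A. Reference Process

Call UE $k$ *light* if $\alpha_k\le1/(4W\alpha)$, and *heavy* otherwise. In the reference process the UEs evolve independently, and a light UE follows its Perron chain.

A heavy UE has a phase $\varphi_k\in\mathbb Z_n$. Its time axis is cut into periods of length $n$, which start at the sub-frames $t\equiv\varphi_k+1 \pmod n$. It follows its Perron chain for the first $n-w$ sub-frames of a period. In the last $w$, its loss probability is zero, at cost $\mathrm{KL}(0\|q_k)$ per step. It therefore returns to $\mathbf 0$ at the end of every full period.

Let $S_t$ be the vector of states after sub-frame $t$, and $Y_t\in\{0,1\}^G$ the loss vector in that sub-frame. Let $\widehat P_t(\cdot\mid s)$ be the law of $Y_t$ given $S_{t-1}=s$. Define

$$D_t=\left(e^{-b}\,\frac{\widehat P_t(Y_t\mid S_{t-1})}{P(Y_t)}\right)^{\theta}.$$

Expectations in this section refer to the reference process.

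**Lemma 2.** *The phases can be chosen so that $\mathbb E[D_u\mid S_t=s]\le\eta$ for every state vector $s$ and all integers $u>t+\tau$.*

*Proof:* See Appendix C.

### B. Forecast Potential

Fix such phases and define

$$\Phi_t(s)=\sum_{j=1}^{\tau}\gamma^j\,\mathbb E[D_{t+j}\mid S_t=s]. \tag{2}$$

The weights increase with $j$. Each forecast thus loses weight as its sub-frame approaches, and this gives $\Phi$ a negative drift.

A state vector $s$ is *safe at time $t$* if $\Phi_t(s)\le1$. Given the state vector $s$ at time $t-1$, a vector $x\in\{0,1\}^G$ is *admissible* in sub-frame $t$ if every $x_k$ is allowed in $s_k$ and $s\circ x$ is safe at time $t$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds with*

$$H=\Lambda\ln(W\alpha\Lambda),\qquad\beta=\exp\big(-\alpha-C\sqrt{\alpha H}-CH\big). \tag{3}$$

*Some state vector is safe at time $0$. For every $t$ and every state vector that is safe at time $t-1$, the admissible vectors in sub-frame $t$ have $P$-probability at least $\beta$.*

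*Proof:* See Appendix C.

The bound (3) involves neither the group size nor the number of states, which may be exponential in $W$.

## VI. Bipartite Matching for eMBMS Resource Allocation

Take $\alpha=\max\{1,\alpha^\star\}$, or any larger number, and apply Section V to each group. The policy $\Gamma_\Phi$ gives each group a fictitious initial state vector that is safe at time $0$. In every sub-frame it does the following.

1. Join group $i$ to PRB $j$ if the vector of PRB $j$ is admissible for group $i$.
2. Allocate PRBs by a matching that covers all groups.
3. Update the states with the actual losses.

If there is no such matching, we say that the policy *stalls*. Until it stalls, it makes only allowed moves, so there is no violation.

**Theorem 4.** *The probability that $\Gamma_\Phi$ stalls in the first $T$ sub-frames is at most*

*(a) $4TN^2e^{-\beta N/2}$ on memoryless channels, for any $L\le N$;*

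*(b) $2TN^{W+1}e^{-\beta(N-L-W)}$ under any dependence over time.*

*Proof:* See Appendix D.

*Computational complexity.* We count operations on real numbers. All quantities for UE $k$ depend on a state $s$ only through the set of words $y$ for which $sy$ is acceptable. States with the same set can therefore be merged. Let $\sigma$ be the largest number of merged states of any UE. For example, $\sigma=d$ when $d$ consecutive losses are forbidden.

By independence, each expectation in (2) is $e^{-\theta b}$ times a product with one factor per UE. That factor depends only on $t \bmod n$, on $j$ and on the UE's state. Given the Perron eigenvectors, backward recursion tabulates all factors in $O(Mn^2\sigma)$ operations. The phases and initial states are found in polynomial time by conditional expectations, as noted in Appendix C. Each sub-frame then takes $O(nMN)$ operations and one bipartite matching. In the setting of Theorem 1, $n=O(W^2\ln^2N)$.

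## VII. Examples and Comparisons

### A. Prices of Common Requirements

*No $d$ consecutive losses.* The merged state is the current run length $j$. The eigenvector equations are $\rho h_j=ph_0+qh_{j+1}$ for $0\le j<d$, with $h_d=0$. They imply

$$\rho^d(1-\rho)=pq^d.$$

For $q=0.1$ and $d=1,2,3$, the prices are about $0.105$, $0.00921$ and $0.000903$. Accepting isolated losses thus multiplies the asymptotic group size by about $11$, and accepting pairs multiplies it by about $117$.

Since $\rho\ge p$, the price is asymptotic to $q^d$ as $q\to0$ with $d$ fixed. Consider $K$ identical UEs under memoryless Rayleigh fading, where rate $R$ gives $q=1-\exp(-(2^R-1)/\mathrm{snr})$. If $K/\ln N\to\infty$, Theorem 1 places the threshold at

$$2^R-1\sim\mathrm{snr}\cdot\Big(\frac{\ln N}{K}\Big)^{1/d}.$$

The weakest user penalty falls from order $1/K$ to order $K^{-1/d}$, and no allocation policy does better.

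*At most $\tilde\ell W$ losses in every window.* This is the window form of the tolerance in [1]. For fixed $0<\tilde\ell<q$, its price tends to $\mathrm{KL}(\tilde\ell\|q)$ as $W\to\infty$. The lower bound follows from Lemma 1(a) with $m=W$ and the Chernoff bound. For the upper bound, fix $0<\ell'<\tilde\ell$ and $m$. For large $W$, any word with at most $\ell'm$ losses in each successive block of length $m$ is acceptable. The price is then at most $-\frac1m\ln\Pr(\mathrm{Bin}(m,q)\le\ell'm)$. Now let $m\to\infty$ and $\ell'\to\tilde\ell$.

### B. Comparison with MW-priority

MW-priority [1] maximizes the total weight of the served UEs. The weight of UE $k$ is $Q_k[t]+s(c_k[t]+1)$. Here $s>0$ is a constant, $Q_k$ is a token queue with independent Bernoulli arrivals, and $c_k$ is the current number of consecutive losses, capped at $\kappa$. Queues and counters start at zero.

**Theorem 5.** *Take one group on memoryless channels with $q_k=1/2$, and forbid $d=\lceil6\log_2N\rceil$ consecutive losses. Let $N\to\infty$, and suppose that $\mu=K2^{-d}$ satisfies $\mu\to\infty$ and $\mu=o(\ln N)$. For any fixed $s>0$, any $\kappa$ and any token rates, MW-priority has a violation in the first $d$ sub-frames with probability tending to one. The policy $\Gamma_\Phi$ is violation free for $\exp(N^{1-o(1)})$ sub-frames with probability tending to one.*

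*Proof:* See Appendix F.

### C. Limits of the Law

The next result shows that the term $\sqrt{\alpha H}$ in (3) is needed.

**Theorem 6.** *Let $K\to\infty$ through even integers, let $K^2\le W\le e^K$, and put $x=\lfloor\sqrt{K\ln W}/8\rfloor$. Take one group of $K$ UEs on memoryless channels with $q_k=1/2$. There are requirements with $\alpha(G)\le\alpha:=\frac K2\ln2$ that have the following property. If*

$$\ln N\le\alpha+(x-1)\ln2,$$

*then with probability tending to one no allocation is violation free for $W$ sub-frames.*

*Proof:* See Appendix G.

Here $x$ has order $\sqrt{\alpha H}$. For fixed $\lambda\in(0,1]$, take $W=\lfloor e^{\lambda K}\rfloor$ and the largest permitted $N$. Then $W\le N^{3\lambda}$ and $\alpha/\ln N\to1/(1+\sqrt\lambda/4)<1$, yet $T^\star<W$. So the condition $W=N^{o(1)}$ cannot be relaxed to any fixed power of $N$.

Independence across UEs also matters. Let $m=\lfloor N^{3/2}\rfloor$, index the UEs by $k\in\{0,1\}^m$, and forbid three consecutive losses. In each sub-frame, let each PRB draw an independent uniform label $(i,y)\in\{1,\dots,m\}\times\{0,1\}$. The PRB is lost by exactly the UEs with $k_i=y$. Three successive sub-frames are violation free if and only if two of the chosen labels have the form $(i,0)$ and $(i,1)$.

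An online policy achieves this in the first three sub-frames with probability at most $3N/(2m)\to0$. An offline policy can split time into pairs of sub-frames. The first sub-frame of a pair shows at least $N/2$ distinct labels, except with probability $e^{-\Omega(N)}$. The second then shows an opposite label, except with probability at most $e^{-N^2/(4m)}$. The offline policy therefore lasts for $\exp(\Omega(\sqrt N))$ sub-frames. With dependent UEs, online and offline policies need not share a threshold.

## VIII. Conclusions

For independently fading UEs and PRBs, admission control under loss pattern requirements reduces asymptotically to adding one number per UE and comparing the sum with $\ln N$. Under the conditions of Theorem 1, the unused budget is the double logarithm of the time for which every requirement can be met. A matching policy attains this exponent.

The law is asymptotic, and we have not tuned the constants for present LTE bandwidths. The exact threshold for dependent UEs remains open. So does the threshold for channels that never change, where we have proved only achievability.

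## Appendix

We use two properties of acceptable words.

**(P1)** Acceptability is preserved by changing ones to zeros, by taking contiguous subwords, and by padding with zeros. This follows directly from Definition 1.

**(P2)** If $xy$ and $yz$ are acceptable and $y$ has length at least $w$, then $xyz$ is acceptable. Indeed, no window of length $W$ meets both $x$ and $z$.

We also use Harris's inequality [14]: decreasing events of independent bits are positively correlated.

### A. Proof of Lemma 1

We drop the index $k$ except in $\alpha_k$. Let $B_1,B_2,\dots$ be independent Bernoulli$(q)$ bits, and let $z_s(m)$ be the probability that $sB_1\cdots B_m$ is acceptable. By (P1) and (P2), $A^m(s,s')$ is the probability that this word is acceptable and ends in $s'$. Hence $z_s(m)=(A^m\mathbf 1)(s)$ and $z_{\mathbf 0}(m)=z(m)$. The Perron–Frobenius theorem gives

$$\alpha_k=-\ln\rho\ge0,\qquad h(s)=\lim_{m\to\infty} z_s(m)/z(m).$$

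By (P1), $h$ is decreasing in $s$, so $h\le1$.

Put $g(s)=z_s(w)$. For $m\ge w$, the word $sB_1\cdots B_m$ is acceptable exactly when $sB_1\cdots B_w$ and $B_1\cdots B_m$ both are. Harris's inequality gives $z_s(m)\ge g(s)z(m)$, so $h\ge g$. Also $\rho^wh=A^wh\le A^w\mathbf 1=g$. Thus

$$\rho^wh\le g\le h. \tag{4}$$

(a) We have $z(m)\ge(A^mh)(\mathbf 0)=\rho^m$. For $m\ge w$, (4) gives $z(m)=(A^{m-w}g)(\mathbf 0)\le\rho^{m-w}$. For $m<w$ the upper bound is trivial.

(b) If a loss is not allowed in $s$, then $r(s)=0$. Otherwise $r(s)/(1-r(s))=qh(s\circ1)/(ph(s\circ0))\le q/p$.

(c) The cost of a step from $s$ equals

$$\alpha_k+\sum_{s'}\Pi(s,s')\ln h(s')-\ln h(s). \tag{5}$$

The expected costs telescope. The claim follows from $h\le1=h(\mathbf 0)$.

(d) If $sB_1\cdots B_{3w}$ is acceptable and ends in $s'$, then $sB_1\cdots B_w$ is acceptable, and $B_{w+1}\cdots B_{3w}$ is acceptable and ends in $s'$. These two events are independent, so

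$$A^{3w}(s,s')\le g(s)A^{2w}(\mathbf 0,s').$$

Next, fix $B_{w+1}\cdots B_{2w}=s'$ and apply (P2) and Harris's inequality to $B_1,\dots,B_w$. This gives

$$A^{2w}(s,s')\ge g(s)A^{2w}(\mathbf 0,s').$$

Since $\Pi^m(s,s')=A^m(s,s')h(s')/(\rho^mh(s))$, inequality (4) turns these bounds into

$$\Pi^{3w}(s,s')\le\rho^{-w}\,\Pi^{2w}(\mathbf 0,s'),\qquad\Pi^{2w}(s,s')\ge\rho^w\,\Pi^{2w}(\mathbf 0,s').$$

Average the second inequality over $s$ with respect to the stationary law $\pi$, and substitute it in the first. We get $\Pi^m(s,s')\le\rho^{-2w}\pi(s')$ for $m=3w$, and hence for all $m\ge3w$. Costs are nonnegative, and by (5) their mean under $\pi$ is $\alpha_k$. ∎

### B. Proof of Theorem 2

We consider only the group $G$ of price $\alpha$.

(a) Leaving the group unscheduled never helps, by (P1). There are $N^T$ sequences of PRBs. By Lemma 1(a), each is violation free with probability $\prod_{k\in G}z_k(T)\le e^{-\alpha(T-W)}$. A union bound finishes the proof.

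For (b) and (c), cut time into blocks of $\nu$ sub-frames, and put $\beta_0=e^{1-\alpha}\le1/e$. Let $y$ be a sequence of at most $\nu$ loss vectors of $G$. Complete it to length $\nu$ with independent samples from $P$, and let $v(y)$ be the probability that every UE then has an acceptable word.

For $y$ shorter than $\nu$, call a vector $x$ *exceptional* for $y$ if $v(y,x)>v(y)/\beta_0$. Since $v(y)=\sum_xP(x)v(y,x)$, the exceptional vectors have $P$-probability at most $\beta_0$. The all ones vector minimizes $v(y,\cdot)$, so it is never exceptional.

Suppose that no loss vector in a block is exceptional for its predecessors in that block. By Lemma 1(a), the final value of $v$ is at most

$$\beta_0^{-\nu}e^{-\alpha(\nu-w)}=e^{\alpha w-\nu}<1.$$

This value is $0$ or $1$, so it is $0$. By (P1), a violation has then occurred by the end of the block.

(b) Given the past, no PRB has an exceptional vector in the current sub-frame with probability at least $(1-\beta_0)^N$. So, given the earlier blocks, a block forces a violation with probability at least

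$$(1-\beta_0)^{N\nu}\ge e^{-2\beta_0N\nu}\ge\zeta:=\exp(-6\nu Ne^{-\alpha}).$$

A policy survives $\lceil1/\zeta\rceil\le2/\zeta$ blocks with probability at most $1/e$. Hence $T^\star\le2\nu/\zeta$.

(c) Fix an online policy and a block. Add a dummy PRB $0$ whose vector is always all ones. It represents an unscheduled group.

*Step 1: few PRBs are exceptional.* A *route* is a sequence $(j_1,\dots,j_{t-1})\in\{0,\dots,N\}^{t-1}$ with $1\le t\le\nu$. It determines a sequence $y$ of loss vectors for the first $t-1$ sub-frames of the block. Condition on the whole processes of the PRBs on the route. In the $t$-th sub-frame of the block, the other PRBs are independently exceptional for $y$, each with probability at most $\beta_0$. Let

$$m=\lceil e^2\beta_0N+\nu\ln(N+1)+2\rceil.$$

At least $m$ of them are exceptional with probability at most $(e\beta_0N/m)^m\le e^{-m}$. There are at most $(N+1)^\nu$ routes. So the event $\mathcal E$ that every route has at most $m+\nu$ exceptional PRBs satisfies $\Pr(\mathcal E)\ge1-e^{-2}$.

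*Step 2: overwriting them forces a violation.* Run the policy on a modified channel. In each sub-frame of the block, before the policy decides, mark every unmarked PRB whose true vector is exceptional for the losses so far in the block. A marked PRB shows the all ones vector to $G$ from that sub-frame to the end of the block.

The policy never obtains an exceptional vector, so it has a violation by the end of the block. Its losses are always those of a route in the true channel, obtained by replacing each choice of a marked PRB by $0$. On $\mathcal E$, therefore, at most $m'=\nu(m+\nu)$ PRBs are marked.

*Step 3: the overwritten channel is not too unlikely.* Let $J$ be a set of at most $m'$ PRBs together with marking times. There are at most $(N\nu+1)^{m'}$ choices of $J$. Let $X^J$ be the channel up to the end of the block, overwritten as $J$ prescribes.

For fixed $J$, at most $Km'$ processes are changed, each on a final segment of some length $l\le\nu$. For such a process and any prefix $u$, the $\delta$-random property gives $\Pr(u)\le\delta^{-l}\Pr(u1^l)$. The processes are independent, so the law of $X^J$ is at most $\delta^{-K\nu m'}$ times the law of $X$.

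Let $f_i$ be the probability of surviving $i$ blocks, and apply the three steps to block $i+1$. Suppose the policy survives $i$ blocks and $\mathcal E$ holds. Then, for some $J$, its first violation on $X^J$ lies in block $i+1$. Here we keep the same private randomness and use the fact that the policy is online. Summing over $J$ gives

$$f_i-e^{-2}\le\frac{f_i-f_{i+1}}{\zeta},\qquad\zeta:=(N\nu+1)^{-m'}\delta^{K\nu m'}.$$

Thus $f_{i+1}-e^{-2}\le(1-\zeta)(f_i-e^{-2})$, and so $f_i\le e^{-2}+e^{-\zeta i}$. This is below $1/2$ at $i=\lceil2/\zeta\rceil$. Hence $T^\star\le3\nu/\zeta$. The claim follows from $m'\le C\nu^2(1+Ne^{-\alpha})\ln(2N)$. ∎

### C. Proofs of Lemma 2 and Theorem 3

We begin with a moment bound for one step.

**Lemma 3.** *Let $0\le r\le q_k$, and let $R$ be the likelihood ratio of Bernoulli$(r)$ to Bernoulli$(q_k)$. Then $\mathrm{KL}(r\|q_k)\le\Lambda$ and*

$$\mathbb E_r[R^\theta]\le1+\theta e^\varepsilon\,\mathrm{KL}(r\|q_k).$$

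*Proof:* Since $r\le q_k$, we have $0\le R\le1/p_k$. This gives the first claim. Let

$$f_1(y)=y^{1+\theta}-1-(1+\theta)(y-1),\qquad f_2(y)=y\ln y-y+1.$$

Both functions and their first derivatives vanish at $1$. On $(0,1/p_k]$,

$$f_1''(y)=\theta(1+\theta)y^\theta f_2''(y)\le\theta e^{\theta\Lambda}f_2''(y)=\theta e^\varepsilon f_2''(y).$$

Hence $f_1\le\theta e^\varepsilon f_2$ on $[0,1/p_k]$. Under Bernoulli$(q_k)$, the mean of $f_1(R)$ is $\mathbb E_r[R^\theta]-1$, and the mean of $f_2(R)$ is $\mathrm{KL}(r\|q_k)$. ∎

By Lemma 1(b), Lemma 3 applies to every step of the reference process.

*Proof of Lemma 2:* Condition on $S_t=s$ and let $u>t+\tau$. We first bound the expected total cost in sub-frame $u$.

For a light UE, $e^{2w\alpha_k}\le e^{1/(2\alpha)}\le1+1/\alpha$. Since $\tau\ge3w$, Lemma 1(d) shows that the light UEs contribute at most $1+\sum_{\text{light}}\alpha_k$.

For a heavy UE, the $w$ sub-frames just before the period containing $u$ all come after $t$, because $\tau=2n$. That period therefore starts in state $\mathbf 0$, whatever $s$ is. The expected cost in sub-frame $u$ is $\chi_k(u-\varphi_k)$, where the function $\chi_k:\mathbb Z_n\to[0,\Lambda]$ does not depend on $s$, $t$ or $\varphi_k$. By Lemma 1(c), the average of $\chi_k$ over $\mathbb Z_n$ is at most $\alpha_k+w\Lambda/n$. There are at most $4W\alpha^2$ heavy UEs. By the choice of $n$, these averages sum to at most $1+\sum_{\text{heavy}}\alpha_k$.

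The expected total cost in sub-frame $u$ is thus at most

$$F(u)=1+\sum_{\text{light}}\alpha_k+\sum_{\text{heavy}}\chi_k(u-\varphi_k).$$

Choose the phases independently and uniformly. For $0\le y\le\Lambda$ we have $e^{\theta y}\le1+\theta e^\varepsilon y$. Therefore

$$\mathbb E_\varphi\sum_{u\in\mathbb Z_n}e^{\theta F(u)}\le n\exp\big(\theta e^\varepsilon(\alpha+2)\big). \tag{6}$$

Fix phases for which the sum is at most the right side. Then $F(u)\le e^\varepsilon(\alpha+2)+(\ln n)/\theta$ for every $u$.

Given $S_t=s$, the UEs evolve independently. Applying Lemma 3 to each of them,

$$\mathbb E[D_u\mid S_t=s]\le e^{-\theta b}\exp\big(\theta e^\varepsilon F(u)\big)\le\eta,$$

where the last step is the definition of $b$. ∎

*Proof of Theorem 3:* Start the reference process at time $-\tau$ with all states equal to $\mathbf 0$. Since $\gamma^\tau\le e$, Lemma 2 gives

$$\mathbb E\,\Phi_0(S_0)\le\tau e\eta<1. \tag{7}$$

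So some state vector is safe at time $0$.

Now let $s$ be safe at time $t-1$, and condition on $S_{t-1}=s$. By the Markov property and Lemma 2,

$$\begin{aligned}
\mathbb E[D_t+\Phi_t(S_t)]&=\sum_{j=0}^{\tau}\gamma^j\,\mathbb E[D_{t+j}]
=\frac{\Phi_{t-1}(s)}{\gamma}+\gamma^\tau\,\mathbb E[D_{t+\tau}]\\
&\le\frac\tau{\tau+1}+e\eta=1-\frac1{2(\tau+1)}.
\end{aligned}$$

Both $D_t$ and $S_t$ are functions of $Y_t$. Let $U$ be the set of values $x$ of $Y_t$ that have positive reference probability and give $D_t+\Phi_t(S_t)<1$. Markov's inequality yields $\widehat P_t(U\mid s)\ge1/(2(\tau+1))$.

Every $x\in U$ is admissible, because the reference process makes only allowed moves and $\Phi_t(s\circ x)<1$. Also $D_t<1$ on $U$, which means $P(x)>e^{-b}\widehat P_t(x\mid s)$. Hence

$$P(U)\ge\frac{e^{-b}}{2(\tau+1)}.$$

It remains to estimate $b$. We have $e^{2\varepsilon}\le1+7\varepsilon$, $\varepsilon\alpha\le\sqrt{\alpha\Lambda\ln n}$ and $1/\theta\le\Lambda+\sqrt{\alpha\Lambda/\ln n}$. Also $\ln(1/\eta)\le C\ln n$ and $\Lambda\ln n\le CH$. Together these give

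$$b+\ln(2(\tau+1))\le\alpha+C\sqrt{\alpha H}+CH. \qquad∎$$

The quantities averaged in (6) and (7) are sums of at most $\tau$ products, each with one independent factor per UE. The phases and the initial states can therefore be fixed one UE at a time, without increasing the conditional expectation.

### D. Proof of Theorem 4

We bound the probability that the first stall occurs in a given sub-frame $t$, and then sum over $t\le T$. Before the first stall, every group has a safe state vector.

(a) Given the past, the edges are independent. By Theorem 3, each is present with probability at least $\beta$. Add $N-L$ dummy groups joined to every PRB.

By Hall's theorem, if there is no perfect matching, then for some $l$ there are $l$ groups and $N+1-l$ PRBs with no edge between them. Put $m=\min\{l,N+1-l\}$. There are at most $N^{2m}$ such pairs of sets, and each pair spans at least $mN/2$ possible edges. With $\xi=N^2e^{-\beta N/2}$, the probability of a stall is at most $2\sum_{m\ge1}\xi^m$. This is at most $4\xi$ if $\xi\le1/2$. For $\xi>1/2$, the bound $4\xi$ is trivial.

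(b) The state vector of group $i$ before sub-frame $t$ is determined by its fixed initial value and its last $\min\{w,t-1\}$ loss vectors. There are at most $N^w$ lists of PRBs that the group could have used in those sub-frames.

For a set $B$ of fewer than $L$ PRBs, let $\mathcal E_{i,B}$ be the following event: some list produces a safe state vector for which no PRB outside $B$ is admissible in sub-frame $t$. Fix a list and condition on the whole processes of its PRBs. This fixes the state vector. At least $N-L-W$ PRBs lie outside both $B$ and the list, and their vectors are still independent with law $P$. Theorem 3 and a union bound give

$$\Pr(\mathcal E_{i,B})\le N^we^{-\beta(N-L-W)}.$$

The event $\mathcal E_{i,B}$ depends only on the channels of group $i$, so these events are independent over $i$.

If the policy first stalls at $t$, Hall's theorem gives $l\ge1$ groups and a set $B$ of $l-1$ PRBs such that $\mathcal E_{i,B}$ holds for each of these groups. There are at most $N^{2l}$ choices of the groups and of $B$. With $\xi=N^{W+1}e^{-\beta(N-L-W)}$, the probability is at most $\min\{1,\sum_{l\ge1}\xi^l\}\le2\xi$. ∎

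### E. Proof of Theorem 1

Take $\alpha=\alpha^\star$, which is at least $2$ for large $N$. The assumptions give $H=O(\ln W+\ln\ln N)=o(\ln N)$. By (3), $\beta N=N^{1-a+o(1)}$.

If $a<1$, this quantity dominates $(W+1)\ln N=N^{o(1)}$. Apply Theorem 4(a) for memoryless channels, and Theorem 4(b) when $L\le N/2$. In both cases, $\Gamma_\Phi$ stalls within $\lfloor e^{\beta N/4}\rfloor$ sub-frames with probability $o(1)$. This proves the claim on $\Gamma_\Phi$ and the lower bound on $T^\star$. If $a\ge1$, the lower bound on the exponent is trivial.

For the upper bound, note that $\nu=N^{o(1)}$. Theorem 2(b) in case (i) and Theorem 2(c) in case (ii) give

$$\ln(T^\star+e)\le N^{\max\{1-a,0\}+o(1)}.$$

Finally, if $a>1$, the bound in Theorem 2(a) tends to zero at $T=\lceil2aW/(a-1)\rceil$. ∎

### F. Proof of Theorem 5

Harris's inequality gives $z_k(m)\ge(1-2^{-d})^m$. Hence $\alpha(G)\le2\mu=o(\ln N)$. With $W=d$, (3) gives $\beta=N^{-o(1)}$, and Theorem 4(a) proves the claim on $\Gamma_\Phi$.

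Now consider MW-priority during the first $d$ sub-frames. Every weight lies in $[s,\omega]$, where $\omega=(1+s)(d+1)$. The *score* of a PRB is the total weight of the UEs that can decode it. The *lead* in a sub-frame is the largest score minus the second largest.

Let $\mathcal G$ be the event that all $d$ leads exceed $2\omega$. Let $V_k$ be the event that UE $k$ loses all of the first $d$ packets.

On $\mathcal G$, deleting any one or two UEs leaves all $d$ decisions unchanged, by induction on time. The decisions of the reduced system are independent of the channels of the deleted UEs. So, for $k\ne k'$,

$$\Pr(V_k\cap\mathcal G)\le2^{-d},\qquad\Pr(V_k\cap V_{k'}\cap\mathcal G)\le4^{-d}.$$

Conversely, suppose that all leads in the system without $k$ exceed $3\omega$. Then $\mathcal G$ holds and the two systems make the same decisions.

We use Erdős's form of the Littlewood–Offord inequality [15]. A sum of $m$ independent fair bits with coefficients at least $s$ lies in a given open interval of length $s$ with probability $O(m^{-1/2})$. Apply this to each pair of PRBs in each sub-frame, conditioning on the past and on the vector of one PRB of the pair. Since $K\ge N^6$ for large $N$, some lead in the system without $k$ is at most $3\omega$ with probability

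$$O\Big(\frac{dN^2\omega}{s\sqrt K}\Big)=o(1).$$

Hence $\Pr(V_k\cap\mathcal G)\ge(1-o(1))2^{-d}$, uniformly in $k$.

Let $Z=\sum_k\mathbf 1\{V_k\cap\mathcal G\}$. We have shown that $\mathbb EZ\ge(1-o(1))\mu$ and $\mathbb EZ^2\le\mu+\mu^2$. Therefore $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. ∎

### G. Proof of Theorem 6

Extra PRBs can only help, so we may take $N=2^{K/2+x-1}$.

Choose independent uniform subsets $Z_1,\dots,Z_K$ of $\mathbb Z_W$. Let $\mathcal F_k$ consist of the windows that vanish on some cyclic shift of $Z_k$. Any word that vanishes at all positions $t$ with $t \bmod W\in Z_k$ is acceptable. Hence $\alpha_k\le|Z_k|(\ln2)/W$. By symmetry, $\alpha(G)\le\alpha$ with probability at least $1/2$.

Suppose that an allocation is violation free for $W$ sub-frames. Then there are shifts $u_1,\dots,u_K\in\mathbb Z_W$ such that, in every sub-frame $t\le W$, some PRB serves all of

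$$U_t=\{k:\ t+u_k\in Z_k\}.$$

For fixed shifts, $U_1,\dots,U_W$ are independent uniform subsets of the group.

For even $K$ and integers $0\le x\le K/8$, a standard estimate [16, Sec. 7.3] states that

$$\Pr\big(\mathrm{Bin}(K,\tfrac12)\ge K/2+x\big)\ge\tfrac1{15}e^{-16x^2/K}.$$

Our $x$ is in this range because $W\le e^K$. So $|U_t|\ge K/2+x$ with probability at least $W^{-1/4}/15$. Given such a set $U_t$, some PRB serves all of it with probability at most $N2^{-K/2-x}=1/2$.

The sub-frames are independent. Take a union bound over the $W^K$ choices of shifts. Over the random sets and the channel together, a violation free allocation exists with probability at most

$$\xi=W^K\exp(-W^{3/4}/30).$$

Since $K\le\sqrt W$, we have $\xi\to0$. Conditioning on $\alpha(G)\le\alpha$ at most doubles this probability. Hence some fixed choice of the sets has $\alpha(G)\le\alpha$ and success probability at most $2\xi$. ∎
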